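\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Weighting of Three Views via the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Text and other multi-view data usually come with few labels, and with views of
unequal quality. When three views share a $k$ dimensional hidden state, an
algorithm of Lu and Foster combines them, without labels, into $k$ features that
lose nothing for linear regression. We give a short proof of this theorem. The
algorithm imposes two linear constraints, one on views 1 and 2 and one on views 2
and 3. Matching them on view 2 shows that their common solutions are exactly the
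possible regression vectors. The proof needs no canonical analysis of the hidden
state, removes a rank condition left unproved in the original, and allows views
of any dimension at least $k$.
\end{abstract}

\section{Introduction}
In many learning problems each observation splits into several views, such as a
word and the contexts on its two sides. Canonical Correlation Analysis (CCA)
\cite{hotelling} can shrink such data without labels. If two views are
independent given a $k$ dimensional hidden state, \cite{fkz} shows, under
linearity and rank assumptions, that $k$ canonical variables from each view are
enough for linear regression. With three views, Lu and Foster \cite{lf} show that
$k$ features in total are enough, and compute them with two runs of CCA.

Their proof defines the optimal features through a further CCA, between the data
and the unobserved state. It describes that CCA by a singular value
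decomposition, and locates the computed directions by expanding them in the
resulting canonical basis. It also needs a certain matrix $R$ to have full rank,
which is asserted for most cases but not proved. All of these steps can be
dropped. The scalar case shows why.

\begin{example}
Let $X^i=m_iH+\epsilon_i$ for $i=1,2,3$, where $m_i\neq0$ and
$H,\epsilon_1,\epsilon_2,\epsilon_3$ are independent centered normals. The
weights for regressing $H$ on the views are proportional to $\Sigma^{-1}m$, where
$\Sigma$ is the covariance of the views, so only the direction of $m$ is missing.
Covariances with $X^1$ reveal the ratio $m_2:m_3$, and covariances with $X^3$
reveal $m_1:m_2$. The two ratios share $m_2$, so they determine $m_1:m_2:m_3$.
\end{example}

Our proof is this example with column spaces in place of ratios. Its ingredients
have precedents. Lemma~\ref{cov} is the covariance identity of \cite{fkz,lf}, and
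one inclusion in Lemma~\ref{cca} is Lemma 5 of \cite{lf}; both are proved again
here. Recovering a subspace from overlapping coordinate projections, as the
kernel of a matrix of zero padded normal vectors, is a technique from the missing
data literature \cite{jacobs,pbn}. What we add is the observation that the
algorithm of \cite{lf} is an instance of this technique, so that its correctness
can be read off the normal equations.

We know of no later proof of the theorem. The nearest alternative is the
identification argument of factor analysis \cite{ar}, which for $k$ dimensional
views recovers the signal covariance of view 3 as
$\Sigma_{3,2}\Sigma_{1,2}^{-1}\Sigma_{1,3}$. That also leads to optimal weights,
but by a different procedure, and one would still have to show that the algorithm
of \cite{lf} returns them. Our argument treats the algorithm directly and inverts
no cross covariance.

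Section 2 sets up the model and the one fact about CCA that we use. Section 3
states and proves the theorem. Section 4 works through a normal model exactly,
and Section 5 concludes.

\section{Preliminary}
\subsection{Model Set Up}
There are three views $X^i\in\mathbb{R}^{d_i}$, a scalar response $Y$ and a hidden
state $H\in\mathbb{R}^k$, all centered and square integrable, with $\E[HH^T]=I$.
Semicolons denote vertical stacking, $\col$ denotes column space, and
$\Sigma_{A,B}=\E[AB^T]$, with the subscript $i$ short for $X^i$. Put
$X=(X^1;X^2;X^3)$, $d=d_1+d_2+d_3$ and $\Sigma=\Sigma_{X,X}$. As in the analysis of
\cite{lf}, covariances are population covariances and $\Sigma$ is invertible (the
algorithm uses $\Sigma^{-1/2}$). The three assumptions are also theirs.

\begin{assumption}
(Conditional Independence) Given $H$, the variables $X^1$, $X^2$, $X^3$, $Y$ are
independent.
\end{assumption}

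\begin{assumption}
(Linearity) There are matrices $M_i$ and $M_Y$ with $\E[X^i|H]=M_iH$ and
$\E[Y|H]=M_YH$.
\end{assumption}

\begin{assumption}
(Full Rank) Each of $M_1,M_2,M_3$ has $k$ linearly independent columns.
\end{assumption}

If $A$ is a stack of some of $X^1,X^2,X^3,Y$, let $M_A$ be the corresponding stack
of matrices. Write $M=M_X=(M_1;M_2;M_3)$.

\begin{lemma}\label{cov}
If the stacks $A$ and $B$ have no member in common, then $\Sigma_{A,B}=M_AM_B^T$.
\end{lemma}
\begin{proof}
By Assumptions 1 and 2, $\E[AB^T|H]=M_AHH^TM_B^T$. Take expectations.
\end{proof}

In particular, the normal equations $\Sigma\beta=\Sigma_{X,Y}$ read
\begin{equation}\label{normal}
\Sigma\beta=MM_Y^T.
\end{equation}
Their solution $\beta$ is the unique minimizer of the square loss
$\E(Y-w^TX)^2$, since the loss at $w$ exceeds the loss at $\beta$ by
$(w-\beta)^T\Sigma(w-\beta)$. Call a matrix $U$ \emph{lossless} for $Y$ if $U^TX$
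and $X$ give the same optimal linear predictor of $Y$. The linear predictors based
on $U^TX$ are the $w^TX$ with $w\in\col U$, so
\begin{equation}\label{lossless}
U\text{ is lossless for }Y\iff\beta\in\col U.
\end{equation}

\subsection{CCA with Two Groups of Views}
Let $A$ and $B$ be disjoint nonempty stacks of views. By definition, a CCA between
them is a pair of invertible matrices $F,G$ such that $F^TA$ and $G^TB$ have
identity covariance and $F^T\Sigma_{A,B}G$ is rectangular diagonal, with
nonnegative, nonincreasing diagonal entries. The columns of $F$ are the canonical
directions of $A$. We call those after the first $k$ the \emph{trailing
directions}.

\begin{lemma}\label{cca}
The matrix $N$ of trailing directions of $A$ satisfies $\ker N^T=\col M_A$.
\end{lemma}
\begin{proof}
By Lemma~\ref{cov}, the diagonal matrix above is $F^TM_AM_B^TG$. Its rank is at
most $k$, so its rows after the first $k$ vanish: $N^TM_A(M_B^TG)=0$. By Assumption
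3, $M_B^TG$ has independent rows, so $N^TM_A=0$. Thus $\col M_A\subseteq\ker N^T$.
Both spaces have dimension $k$, the first by Assumption 3 and the second because
$N$ is an invertible matrix with $k$ columns removed.
\end{proof}

\section{Optimal Weighting via Three Views}
The main result of \cite{lf} is the losslessness claim below, in the case where
$d_1=d_2=d_3=k$ and $R$ has full rank.

\begin{theorem}\label{main}
Under Assumptions 1, 2 and 3, the algorithm in Table~\ref{alg}, which uses only
$\Sigma$, returns a $d\times k$ matrix $U_1$ with $\col U_1=\col(\Sigma^{-1}M)$. This
matrix is lossless: the $k$ features $U_1^TX$ give the same optimal linear predictor
of $Y$ as all of $X$.
\end{theorem}

The algorithm runs CCA twice. Let $R_1$ hold the trailing directions of
$(X^2;X^3)$ against $X^1$, and let $R_2$ hold those of $(X^1;X^2)$ against $X^3$. Pad
each with zero rows for the view it omits, and place the two side by side to form
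$R$. That is, for $v=(v_1;v_2;v_3)$ with $v_i\in\mathbb{R}^{d_i}$,
\begin{equation}\label{R}
R^Tv=\begin{pmatrix}R_1^T(v_2;v_3)\\ R_2^T(v_1;v_2)\end{pmatrix}.
\end{equation}
(The display of $R$ in \cite{lf} interchanges the two paddings. Section 4 shows
that this misprint has to be corrected.)

\begin{lemma}\label{glue}
$\ker R^T=\col M$.
\end{lemma}
\begin{proof}
By Lemma~\ref{cca}, $R^Tv=0$ if and only if there are $a,b\in\mathbb{R}^k$ with
\[
(v_2;v_3)=(M_2a;M_3a)\qquad\text{and}\qquad(v_1;v_2)=(M_1b;M_2b).
\]
The shared block gives $M_2a=M_2b$, so $a=b$ by Assumption 3. The condition
therefore says exactly that $v=Ma$ for some $a$.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|}
\hline
&\textbf{Algorithm (Lu and Foster)}\\
\hline
Step 1 & Let $Q$ be the symmetric positive definite square root of $\Sigma$.\\
\hline
Step 2 & Obtain $R_1$ and $R_2$ from the two runs of CCA.\\
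\hline
Step 3 & Assemble $R$ as in \eqref{R}.\\
\hline
Step 4 & Set $P_2=QR$.\\
\hline
Step 5 & Let the columns of $P_1$ be any basis of $(\col P_2)^\perp$.\\
\hline
Step 6 & Return $U_1=Q^{-1}P_1$.\\
\hline
\end{tabular}
\caption{The three view algorithm}
\label{alg}
\end{table}

\begin{proof}[Proof of Theorem~\ref{main}]
By Steps 4--6 and Lemma~\ref{glue},
\[
u\in\col U_1\iff(QR)^TQu=0\iff R^T\Sigma u=0\iff\Sigma u\in\col M.
\]
So the columns of $U_1$, which are independent, form a basis of the $k$ dimensional
space $\col(\Sigma^{-1}M)$. This space contains $\beta$ by \eqref{normal}, so $U_1$ is
lossless by \eqref{lossless}.
\end{proof}

The proof is complete. The following remarks recover the side claims of \cite{lf}.

\begin{remark}
The rank condition always holds. Lemma~\ref{glue} gives $R$ rank $d-k$. When every
$d_i=k$, the matrix $R$ is $3k\times2k$ of rank $2k$.
\end{remark}

\begin{remark}
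No smaller linear feature space serves all responses. For each $b\in\mathbb{R}^k$, the
response $Y=b^TH$ satisfies the assumptions and has $\beta=\Sigma^{-1}Mb$. By
\eqref{lossless}, any $U$ that is lossless for all of these has
$\col U\supseteq\col U_1$. The same formula shows that the features $U_1^TX$ span the
same space as the optimal linear predictors of the coordinates of $H$.
\end{remark}

\begin{remark}
In \cite{lf} each view is first reduced to $k$ dimensions, following \cite{fkz}.
Theorem~\ref{main} does not need this step, but \eqref{normal} also shows that it
is harmless. Let $F=(T,N)$ be the canonical directions of $X^i$ against another view,
with $T$ the first $k$. By Lemma~\ref{cov}, block $i$ of \eqref{normal} is
\[
\Sigma_{i,i}\beta_i=M_i\Big(M_Y^T-\sum_{j\ne i}M_j^T\beta_j\Big).
\]
Hence $N^T\Sigma_{i,i}\beta_i=0$ by Lemma~\ref{cca}. Since $F^{-1}=F^T\Sigma_{i,i}$,
this says $\beta_i\in\col T$, so replacing every $X^i$ by its $T^TX^i$ is lossless. The
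reduced views inherit Assumptions 1 and 2 and an invertible covariance. They satisfy
Assumption 3 because $F^TM_i=(T^TM_i;0)$ has rank $k$.
\end{remark}

\section{Exact Calculation on a Normal Model}
Take $k=1$, $M=(1;1;2)$, $X=MH+\epsilon$ and $Y=H$, where $H$ and the three coordinates
of $\epsilon$ are independent standard normals. Then $\Sigma=I+MM^T$ and
$\Sigma^{-1}=I-\frac17MM^T$, so $\beta=M/7$ and the optimal square loss is $1/7$.

Up to scale, $R_1=(2;-1)$ and $R_2=(1;-1)$. The matrix $R$ of \eqref{R} and the matrix
$\tilde R$ with the paddings interchanged are
\[
R=\begin{pmatrix}0&1\\2&-1\\-1&0\end{pmatrix},\qquad
\tilde R=\begin{pmatrix}2&0\\-1&1\\0&-1\end{pmatrix}.
\]
The kernel of $R^T$ is spanned by $M$. The algorithm returns a multiple of the feature
$X^1+X^2+2X^3$, which attains the loss $1/7$. The kernel of $\tilde R^T$ is spanned by
$(1;2;2)$, and $\Sigma^{-1}(1;2;2)=(0;1;0)$. With $\tilde R$ the algorithm would keep only
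$X^2$, with loss $1/2$. So each of $R_1,R_2$ must occupy the rows of the views it was
computed for, as the argument in \cite{lf} intends.

\section{Summary}
Each run of CCA determines the column space of $M$ on two of the three views, and the
shared view joins the two pieces. The last three steps of the algorithm multiply this
space by $\Sigma^{-1}$, and the normal equations place every regression vector in the
result. As noted in \cite{lf}, a larger number of views is handled by merging them into
three groups.

\end{document}
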